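# Density Estimation with Replicate Normal Measurements and an Unknown Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract** Under normal measurement error of constant variance, the minimax mean squared error for a density of smoothness $\beta$ on the real line has order $(\log n)^{-\beta}$. We show that two replicates give the square of this rate when the error variance is an unknown function of the true value. The function must either have slope bounded away from zero near the point of estimation, or be piecewise analytic with no constant piece and with bounded sublevel sets. If it is analytic near the point, knowing it does not improve the minimax rate. In the piecewise analytic case, locally analytic densities are estimated at a power of $n$, which is impossible under constant variance. We also find the exact minimax rate when the true value is, locally, only approximately a Lipschitz function of the variance. One estimator attains all these rates. It uses a local upper bound on the variances, but no model for them.

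**Keywords** Deconvolution · Measurement error · Minimax rate · Replicates · Variance function

## 1 Introduction

We study how well the density of an unobserved variable can be recovered from replicates when the error variance is tied to the value being measured. Let $(X_1,V_1),\ldots,(X_n,V_n)$ be independent copies of a pair $(X,V)$ with law $\mu$ on $\mathbb R\times(0,\infty)$, and let $X$ have density $f$. The data are

$$W_{r,j}=X_r+V_r^{1/2}Z_{r,j},\qquad r=1,\ldots,n,\quad j=1,\ldots,m,\tag{1}$$

where $m\ge2$ is fixed and the $Z_{r,j}$ are independent $N(0,1)$ variables, independent of the pairs.

For constant variance the theory is classical. The minimax mean squared error over densities of smoothness $\beta$ has order $(\log n)^{-\beta}$ (Carroll and Hall 1988; Fan 1991), and deconvoluting kernels attain it (Stefanski and Carroll 1990). Compactly supported densities can be estimated at the rate $(\log\log n/\log n)^{2\beta}$ (Meister 2007). Powers of $n$ are available when the target has a normal component (see, for example, Kim and Sen 2026).

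For unequal variances there are three main lines of work. Delaigle and Meister (2008) found optimal rates for known error laws that are independent of $X$. In their normal model, powers of $n$ arise when enough of the variances tend to zero. Staudenmayer et al. (2008) and Sarkar et al. (2014) developed Bayesian methods in which the variance is an unknown function of $X$. Finally, the variances can be left unmodeled, as in the empirical Bayes work of Gu and Koenker (2017) and Ho (2025). McIntyre and Stefanski (2011) took this last route for density estimation. Their estimator is conditionally unbiased for the error-free kernel estimator, and for uniformly distributed variances and $\beta=2$ they report the classical rate $(\log n)^{-2}$. They also suggested that a reliable model for the variance as a function of the mean would allow greater efficiency.

We determine how large that gain is, and show that it can be had without specifying the model. Write $L=\log n$. We construct a single estimator, which needs only an upper bound on $V$ near the point $x_0$ of estimation, and prove the following.

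1. Let $V=v(X)$. Suppose that $v$ has slope bounded away from zero near $x_0$, or that it is piecewise analytic with no constant piece and with bounded sublevel sets. Then the mean squared error is $O(L^{-2\beta})$. If $v$ is analytic near $x_0$, this rate is minimax even when $v$ is known (Theorem 3.3.1).
2. In the piecewise analytic case, a density that is analytic near $x_0$ is estimated at a power of $n$. Under constant variance this is impossible, even with compact support (Theorem 3.3.2).
3. Suppose only that, near $x_0$, $X$ is within $\tau$ of an unknown $\lambda$-Lipschitz function of $V$. We find the minimax rate uniformly in $\tau$ and $\lambda\ge1$, and the estimator attains it (Theorem 3.2.1). The classical rate is the extreme case of no relation.
4. Estimators that average a fixed function of each unit's data cannot beat $L^{-\beta}$ over a certain one-parameter family of bounded variance functions, on which our rate is $L^{-2\beta}$ (Theorem 4.1).

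The exponent $2\beta$ can be anticipated when $v$ is known, smooth and globally monotone. The log sample variances then give a log chi-squared deconvolution problem, of the kind studied by van Es et al. (2003). That reduction is not available when $v$ is unknown, rough or not monotone. We use instead the positivity of the mixing law. This device is familiar for finitely supported measures (de Castro and Gamboa 2012; Wu and Yang 2020), and here it is applied to measures carried by a curve. Optimizing a functional over a confidence set of distributions is also an established idea (Donoho 1988; Ignatiadis and Wager 2022).

The results are asymptotic, and concern risk at a point or on a bounded interval. We have not optimized constants or studied computation. For compactly supported $X$, the gain in item 1 over the rate of Meister (2007) is only a power of $\log\log n$.

Section 1.1 fixes notation. The estimator is defined in Sect. 2, where it is related to that of McIntyre and Stefanski. Upper and lower bounds are proved in Sect. 3, and linear estimators are treated in Sect. 4.

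### 1.1 Background

Fix $\delta>0$ and let $\Delta=[x_0-\delta,x_0+\delta]$. We assume throughout that, almost surely,

$$V\le b\quad\text{whenever }X\in\Delta.\tag{2}$$

The bound $b$ is known, but $\delta$ need not be. Let $\|f\|_\beta$ be the sum of the supremum norms on $\Delta$ of $f,\ldots,f^{(l)}$ and the Hölder constant of order $\beta-l$ of $f^{(l)}$ on $\Delta$, where $l=\lceil\beta\rceil-1$. For fixed $\beta,B>0$, let $\mathcal F_\beta$ be the class of densities with $\|f\|_\beta\le B$.

Write $G^{\rm ft}(t)=\int e^{-itx}G(x)\,dx$. We say that $G$ has *spectrum in* $[-a,a]$ if it is continuous and integrable and $G^{\rm ft}$ vanishes outside that interval. Multiplication by a polynomial preserves this property if the product is integrable.

All statements are for sufficiently large $n$. The letters $c$ and $C$ denote positive constants that may change from line to line. In proofs we take $x_0=0$ unless it is displayed. We use two standard results.

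**Theorem 1.1.1** (Weierstrass preparation; Hörmander 1990, Sect. 6.1) *Let $F(x,y)$ be holomorphic near a zero $(x_1,y_1)\in\mathbb C^2$, with $F(\cdot,y_1)$ not identically zero. Near that point, $F$ is a nonvanishing holomorphic function times a monic polynomial in $x$ whose coefficients are holomorphic in $y$.*

**Theorem 1.1.2** (Two-point bound; Tsybakov 2009, Chap. 2) *Suppose that two parameter values are at semi-distance $d$, and that the corresponding laws of the data are within $1/2$ in total variation. Then every estimator has expected squared semi-distance at least $d^2/16$ at one of the two values.*

## 2 The deconvolution estimator

### 2.1 Unmodeled variances

We use only the first two replicates. Put

$$\overline W_r=\frac{W_{r,1}+W_{r,2}}2,\qquad S_r=\frac{W_{r,1}-W_{r,2}}2,\qquad Y_r=e^{-V_r/(2b)},$$

and identify laws of $(X,V)$ with laws of $(X,Y)$ on $\mathbb R\times(0,1)$. Given $(X_r,V_r)$, the variables $\overline W_r$ and $S_r$ are independent and normal, with means $X_r$ and $0$ and common variance $V_r/2$. Hence

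$$\widehat\Phi(t,j)=\frac1n\sum_{r=1}^n e^{it\overline W_r}\cos\{S_r(2j/b-t^2)^{1/2}\}\tag{3}$$

is unbiased for $\Phi_\mu(t,j)=\int e^{itx}y^j\,d\mu(x,y)$. Its summands have modulus at most one when $t^2\le2j/b$.

Let $N=\lfloor L/28\rfloor$ and $T=(2N/b)^{1/2}$. Let $\mathcal C$ be the set of all probability laws $\nu$ on $\mathbb R\times(0,1)$ for which

$$\max_{N\le j\le8N}\int_{-T}^T|\Phi_\nu(t,j)-\widehat\Phi(t,j)|\,dt<e^{-7N},$$

where $j$ runs over integers. No smoothness and no relation between the coordinates is imposed on $\nu$.

Large variances are removed by the polynomial $\chi(y)=P\{\mathrm{Bin}(4N,y)\ge N\}$. By Hoeffding's inequality and the bound $\chi(y)\le(16y)^N$,

$$\chi(y)\ge1-e^{-N/2}\quad(y\ge e^{-1/2}),\qquad \chi(y)\le e^{-N}\quad(y\le1/50).\tag{4}$$

Write $d\widetilde\nu=\chi(y)\,d\nu$. This is a positive measure of mass at most one.

Choose $K$ so that $K^{\rm ft}$ is even and infinitely differentiable, takes values in $[0,1]$, equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $0<h\le1$ define

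$$Q_h(x)=h^{-1}K(x/h)e^{-x^2/h},\qquad \theta_h(\nu)=\int Q_h(x-x_0)\,d\widetilde\nu(x,y).$$

The kernel $Q_h$ is entire. For real $x,\gamma,t$, and with $\zeta\sim N(0,2/h)$,

$$|Q_h(x+i\gamma)|\le h^{-1}e^{(|\gamma|+\gamma^2-x^2)/h},\qquad Q_h^{\rm ft}(t)=EK^{\rm ft}\{h(t+\zeta)\}.\tag{5}$$

#### 2.1.1 Connection to the McIntyre–Stefanski estimator

At $j=0$ the summand in (3) is $e^{it\overline W_r}\cosh(tS_r)$. Smoothed Fourier inversion of $\widehat\Phi(t,0)$ gives exactly the two-replicate estimator of McIntyre and Stefanski (2011). The conditional second absolute moment of this summand is $(1+e^{t^2V_r})/2$, which confines $t$ to order $L^{1/2}$.

The other values of $j$ carry information about $Y$. Lemma 2.3.1 shows that they reveal frequencies of order $L^{1/2}$ in the direction of $X$, but of order $L$ in the direction of $Y$. A relation between the two variables transfers the finer resolution to $X$.

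### 2.2 Bandwidth selection

If $\mathcal C$ is empty, set $\widehat f(x_0)=0$. Otherwise let $M(h)$ and $D(h)$ be the midpoint and length of the interval $\{\theta_h(\nu):\nu\in\mathcal C\}$. They are measurable, since weak continuity allows the extrema to be taken over a countable dense set of laws.

Let $\mathcal H$ be the set of powers of two in $[1/n,1]$, and put $\eta=\exp(-L^{1/5})$. We select two bandwidths:

- $\widehat h$ is the smallest $h\in\mathcal H$ with $D(h)\le\eta$, or $1$ if there is none;
- $\check h$ is the smallest minimizer of $D(h)+e^{-1/h}$ over $\mathcal H$.

The estimator $\widehat f(x_0)$ is obtained by projecting $M(\check h)$ onto $[M(\widehat h)-\eta,M(\widehat h)+\eta]$, and projecting the result onto $[0,L]$.

Thus $\widehat h$ is the finest bandwidth at which all laws compatible with the data nearly agree. The second bandwidth is needed only for analytic densities.

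### 2.3 Basic properties

**Lemma 2.3.1** *We have $P(\mu\notin\mathcal C)\le n^{-1/5}$. If $\mu,\nu\in\mathcal C$, then*

$$\sup_{|u|\le N}\int_{-T}^T\Big|\int e^{itx+iuy}\,d(\widetilde\mu-\widetilde\nu)\Big|\,dt\le e^{-N}/N.\tag{6}$$

*Consequently, if $G$ and $R$ have spectra in $[-T,T]$ and $[-N,N]$ respectively, then*

$$\Big|\int G(x)R(y)\,d(\widetilde\mu-\widetilde\nu)\Big|\le e^{-N}\|G\|_1\|R\|_1.\tag{7}$$

*Proof* On the range that defines $\mathcal C$ we have $E|\widehat\Phi-\Phi_\mu|\le n^{-1/2}$. Markov's inequality bounds $P(\mu\notin\mathcal C)$ by $16NTe^{7N}n^{-1/2}\le n^{-1/5}$.

For $|u|\le N$ and $0<y<1$, the Taylor polynomial of degree $4N$ of $e^{iuy}$ has error at most $(e/4)^{4N}\le e^{-1.5N}$. Its absolute coefficients sum to at most $e^N$. The polynomial $\chi$ is divisible by $y^N$, and its absolute coefficients sum to at most $3^{4N}$. The product of the two polynomials therefore contains only the powers $N,\ldots,8N$, with absolute coefficients summing to at most $e^{5.4N}$. Hence the left side of (6) is at most $2e^{-1.6N}+4Te^{-1.5N}$. Fourier inversion gives (7). ∎

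Let $\mathcal A$ be the class of densities that agree on the interior of $\Delta$ with a function holomorphic and bounded by $B$ on the disc $|z-x_0|<\delta$.

**Lemma 2.3.2** *For $0<h\le1$,*

$$|\theta_h(\mu)-f(x_0)|\le Ce^{-N/2}+\begin{cases}Ch^\beta,&f\in\mathcal F_\beta,\\ Ce^{-c/h},&f\in\mathcal A.\end{cases}$$

*Proof* By (2), (4) and (5),

$$\Big|\theta_h(\mu)-\int Q_hf\Big|\le B\|K\|_1e^{-N/2}+h^{-1}e^{-\delta^2/h}.$$

It remains to compare $\int Q_hf$ with $f(0)$.

Differentiate the second formula in (5) at zero and use $P(|h\zeta|>1/2)\le2e^{-1/(16h)}$. For each fixed $j$ this gives $\int x^jQ_h=1_{\{j=0\}}+O(e^{-c/h})$. Also $\int|x|^\beta|Q_h|\le Ch^\beta$. Taylor's theorem on $\Delta$, with (5) outside $\Delta$, proves the first case.

For $f\in\mathcal A$, let $p$ be its Taylor polynomial of degree $J=\lfloor\delta^2/(32h)\rfloor$. Cauchy's estimates give $|f-p|\le B2^{-J}$ on $[-\delta/2,\delta/2]$. For $|\gamma|\le\delta/4$ they also give

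$$|p(x+i\gamma)|\le2B\max(1,4|x|/\delta)^J\le2Be^{x^2/(2h)}.$$

Thus $\int|Q_h||f-p|\le Ce^{-c/h}$. Let $F(z)=p(z)e^{-z^2/h}$ and $\gamma=\min(\delta,1)/4$. Shifting the contour by $\pm i\gamma$ gives $|F^{\rm ft}(t)|\le Ce^{\gamma^2/h-\gamma|t|}$. Therefore

$$\Big|\int Q_hp-f(0)\Big|\le\int_{|t|\ge1/(2h)}|F^{\rm ft}(t)|\,dt\le Ce^{-\gamma/(4h)}.\qquad∎$$

**Lemma 2.3.3** *Let $f\in\mathcal F_\beta$. Suppose that a nonrandom $h\in\mathcal H$ satisfies $D(h)\le\eta$ whenever $\mu\in\mathcal C$. Then $E\{\widehat f(x_0)-f(x_0)\}^2\le C(h^{2\beta}+\eta^2)$.*

*Proof* If $\mu\in\mathcal C$, then $\widehat h\le h$ and $|M(\widehat h)-\theta_{\widehat h}(\mu)|\le\eta/2$. By Lemma 2.3.2 the error is then at most $C(h^\beta+\eta)$. The complementary event contributes at most $L^2n^{-1/5}\le\eta^2$. ∎

Since $\eta$ is eventually smaller than any power of $1/L$, the upper bounds reduce to the deterministic problem of bounding $D(h)$.

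## 3 Mean squared error

### 3.1 Smoothing variables and indistinguishable densities

We begin with one tool for the upper bounds and one for the lower bounds.

For an integer $q\ge1$, let $\xi_q$ have density $p_q(s)$ proportional to $(\sin s/s)^{4q}$. This density has spectrum in $[-4q,4q]$. The normalizing integral is at least $2(\sin1)^{4q}\ge2^{1-q}$, so

$$p_q(s)\le2^{q-1}|s|^{-4q},\qquad E\xi_q^{2q}\le4^q,\qquad P(|\xi_q|\ge s)\le s^{-2q}\quad(s\ge2).\tag{8}$$

**Lemma 3.1.1** *Let $s$ be integrable, supported in $[-a,a]$ and orthogonal to all polynomials of degree less than $k$. Let $A\ge2a$. Let $v$ be holomorphic on $|z|\le A$ and real on the real diameter, with $v_0=v(0)>0$ and $|v(z)-v_0|\le v_0/2$. If $p(w\mid x)$ is the joint density of $m$ independent $N\{x,v(x)\}$ variables, then*

$$\int_{\mathbb R^m}\Big|\int p(w\mid x)s(x)\,dx\Big|\,dw\le2\cdot6^{m/2}e^{7mA^2/v_0}(a/A)^k\|s\|_1.\tag{9}$$

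*Proof* On the disc, $\operatorname{Re}(1/v)\ge2/(3v_0)$ and $|1/v|\le2/v_0$. Hence

$$\operatorname{Re}\frac{(w_j-z)^2}{2v(z)}\ge\frac{w_j^2}{3v_0}-\frac{2|w_j|A+A^2}{v_0}\ge\frac{w_j^2}{6v_0}-\frac{7A^2}{v_0}.$$

So $p(w\mid z)$ is holomorphic in $z$ and bounded by $(\pi v_0)^{-m/2}\exp\{-|w|^2/(6v_0)+7mA^2/v_0\}$. On $[-a,a]$ it differs from its Taylor polynomial of degree $k-1$ by at most $2(a/A)^k$ times this bound. The polynomial integrates to zero against $s$. Integration over $w$ gives (9). ∎

Set $k_n=\lceil C_*L\rceil$. Choose $C_*\ge4$, depending on $m$ and $b$, so that the right side of (9) is at most $n^{-2}$ whenever

$$k\ge k_n,\qquad A=2a\le4L^{1/2},\qquad v_0\ge b/4,\qquad\|s\|_1\le1.\tag{10}$$

Two laws of a single unit that differ by this amount give samples within $1/n$ in total variation.

Fix an infinitely differentiable $\varphi$, supported in $(-1/2,1/2)$, with $0\le\varphi\le1=\varphi(0)$. Given $h\le1$, and nodes $x_j$ with real weights $c_j$ such that $\sum_jc_jx_j^l=0$ for $0\le l<k_n$, define

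$$s_\pm(x)=\varepsilon h^\beta\sum_j\max(\pm c_j,0)\,\varphi\{(x-x_j)/h\}.\tag{11}$$

These functions are nonnegative, and their moments agree up to order $k_n-1$. In particular they have equal mass.

In every application below, the nodes whose bumps meet $\Delta$ are distinct multiples of $h$ with $|c_j|\le1$, and the node at zero has weight one. For a small constant $\varepsilon$ we then have

$$\|s_\pm\|_\beta\le C\varepsilon\le B/2,\qquad s_+(0)-s_-(0)=\varepsilon h^\beta.\tag{12}$$

### 3.2 Approximate relations between variance and mean

For $0\le\tau\le\delta$ and $\lambda\ge1$, let $\mathcal P(\tau,\lambda)$ consist of the laws that satisfy (2), have $f\in\mathcal F_\beta$, and satisfy almost surely

$$|X-\psi(V)|\le\tau\quad\text{whenever }X\in\Delta\tag{13}$$

for some $\lambda$-Lipschitz function $\psi:\mathbb R\to\mathbb R$. Here $\tau$ measures scatter about the relation, and a large $\lambda$ allows the variance to change slowly with the mean. For $\tau=\delta$, condition (13) is vacuous. Nothing is assumed about $V$ when $X\notin\Delta$.

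Define

$$\rho_n(\tau,\lambda)=\min\Big\{\frac1{L^{1/2}},\ \frac\lambda L+\frac{\tau\log(e\delta/\tau)}{L^{1/2}}\Big\},\tag{14}$$

where the last fraction is zero at $\tau=0$.

**Theorem 3.2.1** *There are $c$, $C$ and $n_0$, depending only on $\beta,B,\delta,b,m$, such that for all $n\ge n_0$, $0\le\tau\le\delta$ and $\lambda\ge1$,*

$$c\rho_n^{2\beta}\le\inf_{f_n}\sup_{\mathcal P(\tau,\lambda)}E\{f_n-f(x_0)\}^2\le\sup_{\mathcal P(\tau,\lambda)}E\{\widehat f(x_0)-f(x_0)\}^2\le C\rho_n^{2\beta}.$$

*The infimum is over all estimators based on the data (1).*

*Proof* Steps 1 and 2 prove the upper bound. In them $\mu,\nu\in\mathcal C$.

*Step 1: a bandwidth that always works.* Take $h_0\in\mathcal H\cap[2/T,4/T)$. By (5), $0\le Q_{h_0}^{\rm ft}\le1$ and

$$\int_{|t|>T}Q_{h_0}^{\rm ft}(t)\,dt\le\frac2{h_0}P(|\zeta|>1/h_0)\le\frac4{h_0}e^{-1/(4h_0)}.$$

Fourier inversion and (6) with $u=0$ give $D(h_0)\le\exp(-cL^{1/2})\le\eta$.

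*Step 2: a smaller bandwidth.* Let $\rho'$ be the second entry of the minimum in (14). Let $h$ be the power of two in $[C_1\rho',2C_1\rho')$, where $C_1\ge1$ is a large constant. By Step 1 and Lemma 2.3.3, it suffices to prove that $D(h)\le\eta$ when $h<h_0$. Note that $h\ge1/L$. Put

$$q=\lfloor\delta T/64\rfloor,\qquad k=\lceil\max(16\tau/h,L^{1/4})\rceil,\qquad \ell=\tau+32b\lambda k/N.$$

For $C_1$ large enough,

$$8\ell\le kh\le\min(1/2,\delta),\qquad k\log\{8\delta/(kh)\}\le q.\tag{15}$$

The first inequality follows from $kh\ge16\tau$ and $h\ge512b\lambda/N$. For the second, $h<h_0$ implies $\tau\le C/C_1$, and $kh\le2\max(16\tau,L^{1/4}h_0)$. For the third, the left side is at most $32\tau\log(e\delta/\tau)/h\le32L^{1/2}/C_1$ if $16\tau/h\ge L^{1/4}$, and is $O(L^{1/4}\log L)$ otherwise. It follows from (15) that $2k\le q$.

To localize in $x$, use $g(x)=P(|x+\delta\xi_q/16|\le3\delta/4)$. It has spectrum in $[-T,T]$ and values in $[0,1]$. By (8),

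$$g(x)\ge1-16^{-q}\quad(|x|\le\delta/2),\qquad g(x)\le16^{-q}(\delta/|x|)^{2q}\quad(|x|\ge\delta).\tag{16}$$

To localize in $y$, use the density $R$ of $4k\xi_k/N$. It has spectrum in $[-N,N]$.

For $e^{-1/2}\le y\le1$, let $\psi_1(y)$ be the projection of $\psi(-2b\log y)$ onto $\Delta$. Extend it by constants to the whole line. Then $\psi_1$ is $4b\lambda$-Lipschitz, and $|x-\psi_1(y)|\le\tau$ for $\mu$-almost every $(x,y)$ with $x\in\Delta$. Define the local moments

$$G_j(\nu,u)=\int g(x)\{x-\psi_1(u)\}^jR(y-u)\,d\widetilde\nu(x,y),\qquad0\le j\le2k.$$

By (7) and (16),

$$|G_j(\mu,u)-G_j(\nu,u)|\le4\delta(2\delta)^je^{-N}.\tag{17}$$

The highest moment is small under $\mu$. For $\mu$-almost every $(x,y)$ with $x\in\Delta$, Minkowski's inequality and (8) give $\int\{x-\psi_1(u)\}^{2k}R(y-u)\,du\le\ell^{2k}$. For $x\notin\Delta$, (16) gives $g(x)\{x-\psi_1(u)\}^{2k}\le(2\delta)^{2k}16^{-q}$. Thus

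$$\int_{-1}^2G_{2k}(\mu,u)\,du\le\ell^{2k}+(2\delta)^{2k}16^{-q}.\tag{18}$$

Now let

$$\Psi(\nu)=\int_{-1}^2\int Q_h(x)g(x)R(y-u)\,d\widetilde\nu(x,y)\,du.$$

For $0<y<1$, (8) gives $\int_{-1}^2R(y-u)\,du\ge1-4^{-k}$. With (5) and (16) this shows that, for every law $\nu$,

$$|\Psi(\nu)-\theta_h(\nu)|\le h^{-1}\{4^{-k}+16^{-q}+e^{-\delta^2/(4h)}\}.\tag{19}$$

Cauchy's estimates on circles of radius $2kh\le1$, together with (5), give

$$\sup_x|Q_h^{(j)}(x)|/j!\le\Lambda:=h^{-1}\{4/(kh)\}^{2k},\qquad0\le j\le2k.$$

Expand $Q_h$ about $\psi_1(u)$ to degree $2k-1$. Because $\widetilde\mu$ and $\widetilde\nu$ are positive, their remainder terms are bounded by $\Lambda G_{2k}(\mu,u)$ and $\Lambda G_{2k}(\nu,u)$. Therefore

$$\begin{aligned}|\Psi(\mu)-\Psi(\nu)|&\le\Lambda\int_{-1}^2\Big\{\sum_{j=0}^{2k}|G_j(\mu,u)-G_j(\nu,u)|+2G_{2k}(\mu,u)\Big\}\,du\\&\le e^{-N/2}+2h^{-1}(4^{-k}+2^{-q}).\end{aligned}$$

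The first term comes from (17) and $\log\Lambda=O(L^{1/2}\log L)$. The second comes from (15) and (18). Adding (19) gives $D(h)\le CL\exp(-L^{1/4})\le\eta$.

*Step 3: the lower bound in $\lambda$.* Put $\lambda_*=\min(\lambda,L^{1/2})$, $a=\lambda_*\min(1,b/8)$ and $h=a/(k_n+1)$. In (11) use the finite difference weights

$$x_j=jh,\qquad c_j=(-1)^j\binom{2k_n}{k_n+j}\Big/\binom{2k_n}{k_n},\qquad|j|\le k_n.\tag{20}$$

The functions $s_\pm$ are supported in $[-a,a]$. Since $\sum|c_j|\le2k_n^{1/2}$, their mass tends to zero.

Place $s_\pm(x)\,dx$ on the line $V=b/2+x/\lambda_*$. Complete both measures to probability laws by adding the same measure, with $X$ continuously distributed outside $\Delta$. Both laws belong to $\mathcal P(0,\lambda)$, and Lemma 3.1.1 applies with (10). By (12) and Theorem 1.1.2, the minimax risk is at least $c(\lambda_*/L)^{2\beta}$.

*Step 4: the lower bound in $\tau$.* It remains to prove the bound $c\{\tau\log(e\delta/\tau)L^{-1/2}\}^{2\beta}$. For $\tau<1/L$ it follows from Step 3. The classes increase with $\tau$, so we may assume that $1/L\le\tau\le\delta/e$.

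We take $V\equiv b/2$ and $\psi\equiv0$, and put no mass on $\tau<|x|\le\delta$. An oscillation on $[-\tau,\tau]$ will be concealed by very small masses outside $\Delta$. In this step let

$$J=k_n,\quad d=L^{1/2}/J,\quad q=2\delta/d,\quad k=\Big\lceil\frac{\pi q}{\log(\delta/\tau)}\Big\rceil,\quad h=\frac\tau{k+1}.$$

Then $q\asymp L^{1/2}$ and $h\asymp\tau\log(e\delta/\tau)L^{-1/2}$. Put $z_l=(4\delta^2+l^2d^2)^{1/2}$ and

$$\Pi_1(x)=\prod_{|j|\le k}(x-jh),\qquad\Pi_2(x)=\prod_{l=1}^J(x^2-z_l^2),\qquad\Pi=\Pi_1\Pi_2.$$

Use the zeros of $\Pi$ as nodes, with weights $c(x)=\Pi'(0)/\Pi'(x)$. These are proportional to divided difference weights, so they annihilate polynomials of degree less than $2k+2J$.

Comparison with an integral gives $\sum_lz_l^{-2}\le\pi q/(8\delta^2)$. At the inner nodes,

$$|c(jh)|=\frac{(k!)^2}{(k+j)!(k-j)!}\prod_{l=1}^J\Big(1-\frac{j^2h^2}{z_l^2}\Big)^{-1}\le\exp\Big(-\frac{j^2}{2k}+\frac{\pi qj^2h^2}{4\delta^2}\Big)\le1.$$

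The last inequality uses $\pi q\le k\log(\delta/\tau)$, $h\le\tau/k$ and $(\tau/\delta)^2\log(\delta/\tau)\le1$.

For the outer nodes, the product formula for $\sinh$ and direct calculation give

$$|\Pi_2(0)|\le d^{2J}(J!)^2e^{\pi q},\qquad|\Pi_2'(z_l)|=z_ld^{2J-2}(J+l)!(J-l)!/l^2.$$

Hence $|\Pi_2(0)/\Pi_2'(z_l)|\le z_le^{\pi q}$. Also

$$|\Pi_1'(0)/\Pi_1(z_l)|\le z_l^{-1}(\tau/\delta)^{2k}\le z_l^{-1}e^{-2\pi q}.$$

Thus $|c(\pm z_l)|\le e^{-\pi q}$, and the total absolute outer weight tends to zero.

The inner bumps in (11) lie in $[-\tau,\tau]$. The outer bumps lie outside $\Delta$ and inside $[-2L^{1/2},2L^{1/2}]$. The mass of $s_\pm$ tends to zero. Completing the measures as in Step 3 gives two members of $\mathcal P(\tau,\lambda)$. By (10), (12) and Theorem 1.1.2, the minimax risk is at least $ch^{2\beta}$. ∎

The theorem shows how close the relation must be. The classical rate is improved in order exactly when $\tau\to0$ and $\lambda=o(L^{1/2})$. It is squared exactly when $\lambda=O(1)$ and $\tau=O\{1/(L^{1/2}\log L)\}$.

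### 3.3 Variance functions

Now let $X$ take values in a closed interval $I$, possibly unbounded, with $\Delta$ in its interior. Let $V=v(X)$, where $v:I\to(0,\infty)$ is measurable and $v\le b$ on $\Delta$. In this section the density classes are restricted to densities on $I$, and constants may depend on $v$. We consider two conditions.

**(C1)** For some $\kappa>0$, $|v(x)-v(x')|\ge\kappa|x-x'|$ for all $x,x'\in\Delta$.

**(C2)** Each set $\{x\in I:v(x)\le t\}$ is covered by finitely many compact subintervals of $I$. On each subinterval, $v$ agrees with a nonconstant function that is analytic on an open interval containing it.

Condition (C1) requires no smoothness and says nothing outside $\Delta$. After shrinking $\delta$, it holds for any continuously differentiable $v$ with $v'(x_0)\ne0$. Condition (C2) allows critical points of any order. It holds for nonconstant positive polynomials on the line. On a compact interval it holds for positive continuous splines and exponentials of continuous splines, provided that no piece is constant.

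**Lemma 3.3.1** *Under (C2) there is a nonrandom $h\in\mathcal H$ with $h\asymp1/L$ such that $D(h)\le n^{-c}$ whenever $\mu\in\mathcal C$. This holds uniformly for points of estimation in a bounded set.*

*Proof* *Step 1: an equation for the graph.* Put $y_*=1/50$, and let $\Gamma$ be the part of the graph of $e^{-v/(2b)}$ on which $y\ge y_*/4$. By (C2), $\Gamma$ is contained in finitely many compact arcs, each the graph of a nonconstant analytic function.

Fix a level $u\in[y_*/2,2]$. The arcs meet this level at finitely many points. Apply Theorem 1.1.1 to each arc at each such point, and let $P_0(x,y)$ be $x$ times the product of the resulting polynomials. By compactness of the arcs, $P_0$ vanishes at every point of $\Gamma$ whose height is close enough to $u$. Put $P(x,y)=P_0(x,y)\overline{P_0(\bar x,\bar y)}$. For some $0<r\le y_*/4$, it has these properties:

- $P$ is monic in $x$, of even degree $d\ge2$;
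- its coefficients are holomorphic and bounded on the disc $|y-u|\le r$;
- for real $(x,y)$ with $|y-u|\le r$, we have $P\ge0$, with equality on $\Gamma$.

Cover $[y_*/2,2]$ by finitely many of the discs with halved radii. This shows that $r$ can be chosen independently of $u$, with $P$ taken from a finite list.

*Step 2: division of the kernel.* Choose $A\ge\max(1,|x_0|)$ so that all the roots in $x$ have modulus at most $A$ when $|y-u|\le r$. Let

$$w(x)=\Big\{\frac{\sin(x/(4A))}{x/(4A)}\Big\}^{d+2}.$$

This function is nonnegative on the real line and has no zero in $|z|\le3A$. For $j\le d$, the function $x^jw(x)$ is bounded and has spectrum in $[-T,T]$.

By (5), $F(z)=Q_h(z-x_0)/w(z)$ is holomorphic and bounded by $e^{C/h}$ on $|z|\le3A$. Define

$$H(x,y)=\frac1{2\pi i}\oint_{|z|=3A}F(z)\frac{P(z,y)-P(x,y)}{(z-x)P(z,y)}\,dz.$$

This is a polynomial in $x$ of degree less than $d$. Its coefficients are holomorphic and bounded by $e^{C/h}$ on $|y-u|\le r$. For $|x|\le2A$, Cauchy's formula gives

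$$F(x)-H(x,y)=\frac{P(x,y)}{2\pi i}\oint_{|z|=3A}\frac{F(z)\,dz}{(z-x)P(z,y)}.$$

For real $y$ and real $|x|>2A$ we have $P(x,y)\ge(|x|/2)^d$, so $|H|\le e^{C/h}P$. On that range $|Q_h(x-x_0)|\le h^{-1}e^{-1/h}$. Consequently, for all real $x,y$ with $|y-u|\le r$,

$$|Q_h(x-x_0)-w(x)H(x,y)|\le e^{C_0/h}w(x)P(x,y)+h^{-1}e^{-1/h}.\tag{21}$$

Here $C_0$ is independent of $u$ and $h$, and is chosen so that $e^{C_0/h}$ also bounds the coefficients of $H$.

*Step 3: analytic functions of $y$.* Let $q=\lfloor rN/64\rfloor$, and let $R$ be the density of $r\xi_q/16$. It has spectrum in $[-N,N]$, and hence $R\le N$. Put $R_u(y)=R(y-u)1_{\{|y-u|\le r/2\}}$.

Let $a(y)$ be holomorphic and bounded by one on $|y-u|\le r$. Let $a_q$ be its Taylor polynomial of degree $q$ about $u$, and write $\sigma=2|y-u|/r$. If $\sigma\le1$, then $|a-a_q|\le2^{-q}$. If $\sigma>1$, then $|a_q|\le2\sigma^q$, while (8) gives $R(y-u)\le C2^{-q}\sigma^{-4q}$. Reading $R_ua$ as zero outside the support of $R_u$, we obtain

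$$\sup_{y\in\mathbb R}|R_u(y)a(y)-R(y-u)a_q(y)|\le CN2^{-q},\qquad\|R(\cdot-u)a_q\|_1\le C.\tag{22}$$

The function $R(\cdot-u)a_q$ has spectrum in $[-N,N]$. By (7) and (22), for $\mu,\nu\in\mathcal C$ and some $c_0>0$,

$$\Big|\int x^jw(x)a(y)R_u(y)\,d(\widetilde\mu-\widetilde\nu)\Big|\le e^{-c_0N},\qquad0\le j\le d.\tag{23}$$

*Step 4: positivity.* Since $\mu$ is carried by the graph, $\int wPR_u\,d\widetilde\mu=0$. Applying (23) to the coefficients of $P$ gives $\int wPR_u\,d\widetilde\nu\le Ce^{-c_0N}$. Applying it to the coefficients of $H$ gives

$$\Big|\int wHR_u\,d(\widetilde\mu-\widetilde\nu)\Big|\le Ce^{C_0/h-c_0N}.$$

Integrate (21) against the positive measures $R_u\,d\widetilde\mu$ and $R_u\,d\widetilde\nu$. This yields

$$\Big|\int Q_h(x-x_0)R_u(y)\,d(\widetilde\mu-\widetilde\nu)\Big|\le Ce^{C_0/h-c_0N}+2Nh^{-1}e^{-1/h}.$$

Finally, integrate over $u\in[y_*/2,2]$. The integral $\int R_u(y)\,du$ is at most one. By (8) it is at least $1-2^{-q}$ for $y\in[y_*,1]$. By (4), both measures give mass at most $e^{-N}$ to $\{y<y_*\}$. Hence

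$$D(h)\le Ce^{C_0/h-c_0N}+Ch^{-1}(Ne^{-1/h}+2^{-q}+e^{-N}).$$

Take $h$ to be the power of two in $[2C_0/(c_0N),4C_0/(c_0N))$. ∎

We can now prove the main result.

**Theorem 3.3.1** *Let $V=v(X)$ as above.*

*(a) If (C1) or (C2) holds, then*

$$\sup_{f\in\mathcal F_\beta}E\{\widehat f(x_0)-f(x_0)\}^2\le C(\log n)^{-2\beta}.$$

*(b) If $v$ is analytic near $x_0$, then*

$$\inf_{f_n}\sup_{f\in\mathcal F_\beta}E\{f_n-f(x_0)\}^2\ge c(\log n)^{-2\beta},$$

*where the estimators may use $v$ and all $m$ replicates.*

*Both statements also hold for the mean integrated squared error on $[x_0-\delta/2,x_0+\delta/2]$.*

*Proof* Under (C1), the inverse of $v|_\Delta$ is $1/\kappa$-Lipschitz on $v(\Delta)$, and extends to $\mathbb R$ with the same constant. Apply Theorem 3.2.1 with $\tau=0$ and $\lambda=\max(1,1/\kappa)$. Under (C2), apply Lemmas 3.3.1 and 2.3.3. With $\delta/2$ in place of $\delta$, both bounds hold uniformly over points of estimation in the middle half of $\Delta$. They can therefore be integrated. This proves (a).

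For (b), fix $0<a\le\delta/2$ so small that $v$ satisfies the conditions of Lemma 3.1.1 with $A=2a$. Let $k=k_n$ and $h=a/(2k+1)$, and let $U+k\sim\mathrm{Bin}(2k,1/2)$. In (11) take

$$x_j=jh,\qquad c_j=(-1)^jP(|j-U|\le k),\qquad|j|\le2k.$$

These weights have generating function

$$\sum_jc_jz^j=(-z)^{-k}\Big(\frac{1-z}2\Big)^{2k}\sum_{|l|\le k}(-z)^l.$$

It has a zero of order $2k$ at $z=1$, so the weights annihilate polynomials of degree less than $2k$. Moreover $c_0=1$, $|c_j|\le1$ for all $j$, and $|c_j|\ge1/2$ for $|j|\le k$.

Let $f_0$ be any density on $I$ with $\|f_0\|_\beta\le B/2$, and put $f_\pm=s_\pm+(1-\int s_+)f_0$. Both densities lie in $\mathcal F_\beta$. They differ by $\varepsilon h^\beta$ at zero, and by at least $ch^\beta$ in $L_2[-\delta/2,\delta/2]$. Since $A$ and $v(0)$ are fixed and $k\ge4L$, the bound (9) is at most $n^{-2}$. Theorem 1.1.2 completes the proof. ∎

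For twice differentiable densities, the rate $(\log n)^{-2}$ thus becomes $(\log n)^{-4}$.

#### 3.3.1 Variance functions: analytic densities

Lemma 3.3.1 gives much more precision than Hölder classes need. For analytic densities it leads to a power of $n$.

**Theorem 3.3.2** *Under (C2),*

$$\sup_{f\in\mathcal A}E\{\widehat f(x_0)-f(x_0)\}^2\le n^{-c}.$$

*If instead $v$ is a known positive constant, then, even for compact $I$,*

$$\inf_{f_n}\sup_{f\in\mathcal A}E\{f_n-f(x_0)\}^2\ge n^{-C/\log\log n}.$$

*Proof* Suppose that (C2) holds and $\mu\in\mathcal C$. Lemma 3.3.1 gives $\widehat h\le C/L$ and $D(\check h)+e^{-1/\check h}\le n^{-c}$. The latter implies $\check h\le C/L$. By Lemma 2.3.2,

$$|M(\check h)-f(0)|\le n^{-c},\qquad|M(\widehat h)-f(0)|\le\eta/2+n^{-c}\le\eta.$$

Both intervals onto which we project therefore contain $f(0)$, so the projections do not increase the error. The event $\mu\notin\mathcal C$ contributes at most $L^2n^{-1/5}$.

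For constant $v$, let $f_0$ be a density on $I$ that equals $\epsilon_0=\min\{B/2,1/(4\delta)\}$ on $\Delta$. Let $P_k$ be the Legendre polynomial of even degree $k\ge2$. Laplace's integral formula gives $|P_k|\le3^k$ on the unit disc, and $|P_k(0)|=2^{-k}\binom k{k/2}\ge1/(k+1)$. Thus

$$f_\pm(x)=f_0(x)\pm\epsilon_03^{-k}P_k(x/\delta)1_\Delta(x)$$

belong to $\mathcal A$ and differ at zero by at least $e^{-Ck}$. Their difference is orthogonal to polynomials of degree less than $k$. With $a=\delta$ and $A=L^{1/2}$, the bound (9) is at most $n^{-2}$ for some even $k=O(L/\log L)$. Apply Theorem 1.1.2. ∎

## 4 Linear estimators

Call an estimator *linear* if it has the form $n^{-1}\sum_rH_n(W_{r,1},\ldots,W_{r,m})$ for a nonrandom function $H_n$. This includes the unweighted heteroscedastic estimator of McIntyre and Stefanski (2011), with any kernel and any nonrandom bandwidth. We show that a single unknown intercept can hold all such estimators to the classical rate.

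Let $\kappa=b/(8\delta)$, and let $u(x)$ be the projection of $x-x_0$ onto $[-\delta,\delta]$. Let $\mathcal G$ consist of the laws with $f\in\mathcal F_\beta$ and

$$V=\alpha+\kappa u(X)\quad\text{for some }\alpha\in[b/4,3b/4].$$

**Theorem 4.1** *The maximal mean squared error of $\widehat f(x_0)$ over $\mathcal G$ is at most $C(\log n)^{-2\beta}$. That of every linear estimator is at least $c(\log n)^{-\beta}$.*

*Proof* The first claim follows from Theorem 3.2.1, since $\mathcal G\subset\mathcal P\{0,\max(1,1/\kappa)\}$.

For the second, we use the principle that linear estimators perform comparably on a class and on its convex hull (see Cai and Low 2004). Suppose that a linear estimator has maximal risk $\mathcal R<\infty$ on $\mathcal G$. Under any mixture of members of $\mathcal G$, its absolute bias is at most $\mathcal R^{1/2}$. Its variance is at most $n^{-1}EH_n^2\le\mathcal R+(B+\mathcal R^{1/2})^2/n$. Its risk is therefore at most

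$$2\mathcal R+(B+\mathcal R^{1/2})^2/n.\tag{24}$$

Take $s_\pm$ from (20) with $\lambda_*=L^{1/2}$, so that $h\asymp L^{-1/2}$. Let $\pi_0$ be an infinitely differentiable density supported in $[3b/8,5b/8]$, and let $f_0$ be a density that vanishes on $\Delta$. Give $(X,\alpha)$ the joint density

$$s_\pm(x)\pi_0\{\alpha+\kappa u(x)\}+\Big(1-\int s_+\Big)\frac2b\,f_0(x),\qquad b/4\le\alpha\le3b/4,$$

and set $V=\alpha+\kappa u(X)$. The marginal density of $\alpha$ is at least $1/b$. By (12), each conditional density of $X$ given $\alpha$ has $\|\cdot\|_\beta\le C\varepsilon$, which is at most $B$ for small $\varepsilon$. Hence both laws of $(X,V)$ are mixtures of members of $\mathcal G$.

The difference between the two laws is the product of $\{s_+(x)-s_-(x)\}\,dx$ and the law $\pi_0$ for $V$. Apply Lemma 3.1.1, with (10), at each fixed value of $V$. The two samples are then within $1/n$ in total variation, while the values of $f(0)$ differ by $\varepsilon h^\beta$. By Theorem 1.1.2, the quantity (24) is at least $cL^{-\beta}$. This forces $\mathcal R\ge cL^{-\beta}$. ∎

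## References

Cai, T. T., Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, *32*, 552–576.

Carroll, R. J., Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, *83*, 1184–1186.

de Castro, Y., Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. *Journal of Mathematical Analysis and Applications*, *395*, 336–354.

Delaigle, A., Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, *14*, 562–579.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, *16*, 1390–1420.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, *19*, 1257–1272.

Gu, J., Koenker, R. (2017). Unobserved heterogeneity in income dynamics: an empirical Bayes perspective. *Journal of Business & Economic Statistics*, *35*, 1–16.

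Ho, S. C. (2025). Large-scale estimation under unknown heteroskedasticity. arXiv:2507.02293.

Hörmander, L. (1990). *An introduction to complex analysis in several variables* (3rd ed.). Amsterdam: North-Holland.

Ignatiadis, N., Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association*, *117*, 1149–1166.

Kim, T., Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

McIntyre, J., Stefanski, L. A. (2011). Density estimation with replicate heteroscedastic measurements. *Annals of the Institute of Statistical Mathematics*, *63*, 81–99.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics*, *16*, 63–76.

Sarkar, A., Mallick, B. K., Staudenmayer, J., Pati, D., Carroll, R. J. (2014). Bayesian semiparametric density deconvolution in the presence of conditionally heteroscedastic measurement errors. *Journal of Computational and Graphical Statistics*, *23*, 1101–1125.

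Staudenmayer, J., Ruppert, D., Buonaccorsi, J. P. (2008). Density estimation in the presence of heteroscedastic measurement error. *Journal of the American Statistical Association*, *103*, 726–736.

Stefanski, L. A., Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, *21*, 169–184.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

van Es, B., Spreij, P., van Zanten, H. (2003). Nonparametric volatility density estimation. *Bernoulli*, *9*, 451–465.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, *48*, 1981–2007.
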